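# Resolution and noise of maps from clumpy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data at Poisson-distributed positions are smoothed with a weight function $w$, the mean map is the true field convolved with a different kernel, $w_{\rm eff}$. It is known how to compute $w_{\rm eff}$ from $w$. We solve the converse problem, for arbitrary non-negative weights and an arbitrary density of objects. We find that (1) the logarithmic contrast of $w$ between any two points is given, to within a factor $2\sqrt2$, by an explicit integral involving $w_{\rm eff}$ alone; (2) a kernel is an effective weight if and only if it is strictly less concentrated than the kernel of nearest-neighbour interpolation, and it then comes from a weight that is unique up to a constant factor; and (3) the effective weight fixes the covariance due to measurement errors, at every separation, to within a sharp factor of two. The bias relative to any attainable kernel can therefore be removed exactly, with at most twice the measurement variance of the best linear estimator. The thresholds for top-hat, Gaussian, and parabolic kernels are given in closed form.

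## 1. Introduction

Many astronomical fields can be measured only where a source happens to lie. Extinction is read from background stars and gravitational shear from background galaxies, and the observer has to turn these scattered values into a map. If $\hat f_n$ is an unbiased measurement of the field $f$ at the position $\theta_n$, the usual choice is the weighted mean

$$\tilde f(\theta)=\frac{\sum_n \hat f_n\,w(\theta-\theta_n)}{\sum_n w(\theta-\theta_n)}, \tag{1}$$

known in statistics as the estimator of Nadaraya (1964) and Watson (1964).

Lombardi & Schneider (2001, hereafter LS01) averaged Eq. (1) over Poisson-distributed positions of density $\rho$ and obtained

$$\langle\tilde f(\theta)\rangle=\int f(\theta')\,w_{\rm eff}(\theta-\theta')\,d^2\theta' , \tag{2}$$

together with a formula for the *effective weight* $w_{\rm eff}$. For weights whose support has infinite area, they showed that $w_{\rm eff}$ is normalized and smaller than $\rho$, and that it involves an effective number $\mathcal N_{\rm eff}>1$ of objects. They also showed that it resembles $w$ but is broader, in the sense that $1<d\ln w/d\ln w_{\rm eff}<\infty$. Later papers treated the covariance (Lombardi & Schneider 2002, hereafter LS02), finite fields and non-uniform densities (Lombardi & Schneider 2003), and other interpolators (Lombardi 2002). A close analogue of $w_{\rm eff}$ occurs in importance sampling, where its deviation from $w$ has been bounded and expanded in terms of the sample size (e.g., Agapiou et al. 2017; Shin et al. 2026).

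All these results lead from $w$ to $w_{\rm eff}$. An observer, however, wants to choose the kernel of the map. This requires knowing which kernels can be obtained, which weight produces them, and how much noise comes with that weight.

In this paper we answer these three questions. We quote the results here for constant $\rho$ and a support of infinite area. Given a level $\kappa$, consider the region where $w_{\rm eff}>\rho\kappa$. Let $a$ be the expected number of objects in this region and $b$ the integral of $w_{\rm eff}$ over it. Our main result is that, at this level and for *every* weight,

$$\frac12\Bigl(1+\frac1\Lambda\Bigr)\le\frac{d\ln w}{d\ln w_{\rm eff}}\le1+\frac{\sqrt2}{\Lambda},\qquad \Lambda^2=1-\frac{4\kappa\,e^{-a}}{(1+\kappa-b)^2}. \tag{3}$$

Neither coefficient of $1/\Lambda$ can be improved. Since $\Lambda$ depends on $w_{\rm eff}$ only, a single integration bounds $w$ from both sides. From Eq. (3) we deduce that a normalized kernel $K\ge0$ is an effective weight *if and only if*

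$$\int_BK\,d^2\theta<1-e^{-\rho|B|} \tag{4}$$

for every region $B$ of finite, positive area $|B|$. One consequence is the optimal bound $\mathcal N_{\rm eff}>2$. Finally, we show that measurement errors of variance $\sigma^2$ produce, between two map points $A$ and $B$, a covariance $T_\sigma$ with

$$\frac{\sigma^2}{\rho}\int w_{{\rm eff}A}\,w_{{\rm eff}B}\,d^2\theta\;\le\;T_\sigma\;\le\;\frac{2\sigma^2}{\rho}\int w_{{\rm eff}A}\,w_{{\rm eff}B}\,d^2\theta . \tag{5}$$

The lower bound is due to LS02, whose upper bound is $T_\sigma\le\sigma^2$.

Conditions of the type (4) have a long history in other fields. Their non-strict form describes the distributions obtainable by selecting a point from a random set (Artstein 1983) and the feasible outcomes of auctions (Border 1991; Hart & Reny 2015). For finitely many possible positions, the strict form is the classical criterion for matrix scaling (Brualdi 1968; Menon 1968; see also Baradat & Ventre 2022), and it appears in choice theory (Azrieli & Rehbeck 2022). We borrow the standard finite-dimensional argument in Sect. 4.2. The classical continuous theory (see Léonard 2019) assumes a joint density, which an object and the configuration containing it do not have. To our knowledge, Eq. (3) and the upper bound in Eq. (5) have no counterpart in this literature.

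We set up the notation in Sect. 2 and derive Eq. (3) in Sect. 3. Section 4 identifies the attainable kernels, and Sect. 5 draws some consequences. The noise is studied in Sect. 6. Three common kernels are worked out in Sect. 7, and the results are collected in Sect. 8. Appendix A compares Eq. (1) with other interpolation schemes.

## 2. Notation and first results

The positions $\xi=\{x_n\}$ form a Poisson process on the plane with a locally integrable density $\rho(x)$. [The dimension plays no role in Sects. 2–6.] We write $dm=\rho\,d^2x$, so that $m(B)$ is the expected number of objects in $B$. All sets and functions are Borel, and functions that agree $m$-almost everywhere are identified. The field $f$ is bounded. Given the positions, the errors $\hat f_n-f(x_n)$ have zero mean and variance $\sigma^2$, and are uncorrelated.

We use two standard identities (see Last & Penrose 2017). For non-negative $h$, the Mecke equation and the Laplace functional read

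$$\mathbb E\sum_nh(x_n,\xi)=\int\mathbb E\,h(x,\xi\cup\{x\})\,dm(x), \tag{6}$$

$$\mathbb E\exp\Bigl[-\sum_nh(x_n)\Bigr]=\exp\Bigl[-\int(1-e^{-h})\,dm\Bigr]. \tag{7}$$

Fix a point $\theta$ of the map and abbreviate $w(\theta-x)$ to $w(x)$. Let $\Omega$ be the set where $w$ and $\rho$ are positive; only objects in $\Omega$ matter. We put $M=m(\Omega)\in(0,\infty]$ and call $P_0=e^{-M}$ the probability that $\Omega$ is empty.

A *weight* is any function $w:\Omega\to(0,\infty)$ with $\int\min(w,1)\,dm<\infty$. By Eq. (7), the sum $y=\sum_nw(x_n)$ is almost surely finite under this condition and almost surely infinite otherwise. The condition thus says only that Eq. (1) makes sense. We do not require $w$ to be bounded, continuous, or integrable.

The $n$-th object receives the share $p_n=w(x_n)/y$. Define

$$F(\omega)=\mathbb E\,\frac{\omega}{\omega+y}\quad(\omega>0),\qquad k(x)=F\bigl(w(x)\bigr). \tag{8}$$

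The function $F$ is smooth, has a positive derivative, and maps $(0,\infty)$ onto $(P_0,1)$. We call $k$ the *mean share* of $w$; it does not change when $w$ is multiplied by a constant. Equation (6) gives

$$\mathbb E\sum_np_nf(x_n)=\int_\Omega fk\,dm,\qquad\int_\Omega k\,dm=1-P_0 . \tag{9}$$

As in LS01, the brackets $\langle\cdot\rangle$ denote the average over configurations in which $\Omega$ is occupied, while $\mathbb E$ includes all configurations. Hence $\langle\tilde f\rangle=\int fw_{\rm eff}\,d^2x$, where

$$w_{\rm eff}=\frac{\rho\,k}{1-P_0} \tag{10}$$

on $\Omega$ and $w_{\rm eff}=0$ elsewhere. This is the result of LS01 and of Lombardi & Schneider (2003). Prescribing $w_{\rm eff}$ is therefore the same as prescribing $\Omega$ and $k$.

For a region $B\subset\Omega$ we define the *gap*

$$G(B)=1-e^{-m(B)}-\int_Bk\,dm . \tag{11}$$

Let $O$ be the event that $B$ is occupied. It has probability $1-e^{-m(B)}$, and on it the shares add up to one. Subtracting the shares inside $B$ and using Eq. (6), we find

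$$G(B)=\mathbb E\Bigl[1_O\sum_{x_n\notin B}p_n\Bigr]=\int_{\Omega\setminus B}w(x)\,\mathbb E\,\frac{1_O}{w(x)+y}\,dm(x). \tag{12}$$

We call $B$ *proper* if both $B$ and $\Omega\setminus B$ have positive measure. Equation (12) shows that the gap is never negative, and that it is positive for every proper region.

## 3. Recovering the weight

The relation between the shapes of $w$ and $k$ is described by the logarithmic slope

$$\eta=\frac{d\ln F}{d\ln\omega}=\frac1{F(\omega)}\,\mathbb E\,\frac{\omega y}{(\omega+y)^2}. \tag{13}$$

We regard $\eta$ as a function of the level $\kappa=F(\omega)\in(P_0,1)$. To this level we attach the region $B=\{k>\kappa\}=\{w>\omega\}$ and the numbers $a=m(B)$, $P=e^{-a}$, $b=\int_Bk\,dm$, and $G=G(B)$. Note that $a\le1/\kappa$ is finite. Since $\kappa+P+G=1+\kappa-b$, the quantity $\Lambda\ge0$ of Eq. (3) is given by

$$\Lambda^2=1-\frac{4\kappa P}{(\kappa+P+G)^2}=\frac{(\kappa-P)^2+G\,(2\kappa+2P+G)}{(\kappa+P+G)^2}. \tag{14}$$

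The denominator is at most $4$, so that

$$4\Lambda^2\ge(\kappa-P)^2+G^2 . \tag{15}$$

We will estimate both $\eta$ and $G$ in terms of one auxiliary number, and then eliminate that number.

### 3.1. The slope

Rescale $w$ so that $\omega=1$. Let $y'$ be the part of $y$ due to objects outside $B$, and let $O$ again be the event that $B$ is occupied. Then $y'$ is independent of $O$, we have $y>1$ on $O$, and $y=y'$ otherwise. It follows that

$$\kappa=\kappa_1+P\alpha,\qquad\text{where}\quad\kappa_1=\mathbb E\,\frac{1_O}{1+y},\quad\alpha=\mathbb E\,\frac1{1+y'} . \tag{16}$$

We split $\eta\kappa=\mathbb E[y/(1+y)^2]$ in the same way. On $O$ the ratio $y/(1+y)$ lies between $1/2$ and $1$, and so

$$\frac{\kappa_1}2\le\mathbb E\,\frac{1_O\,y}{(1+y)^2}\le\kappa_1 . \tag{17}$$

For $x\notin B$ put $\alpha_x=\mathbb E[1/(1+w(x)+y')]$. The inequality $1+w+y'\le(1+w)(1+y')$ and Eq. (6) give, respectively,

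$$\frac{\alpha}{1+w(x)}\le\alpha_x\le\alpha,\qquad1-\alpha=\mathbb E\,\frac{y'}{1+y'}=\int_{\Omega\setminus B}w\,\alpha_x\,dm . \tag{18}$$

In particular $\alpha_x\ge\alpha/2$, because $w\le1$ outside $B$. By Eq. (6) and Jensen's inequality,

$$\mathbb E\,\frac{y'}{(1+y')^2}=\int_{\Omega\setminus B}w\,\mathbb E\,\frac1{(1+w+y')^2}\,dm\ge\int_{\Omega\setminus B}w\,\alpha_x^2\,dm\ge\frac{\alpha(1-\alpha)}2 . \tag{19}$$

The left side also equals $\alpha-\mathbb E(1+y')^{-2}$, which is at most $\alpha(1-\alpha)$. We multiply these two bounds by $P$ and add Eq. (17). Since $\kappa_1+P\alpha(1-\alpha)=\kappa-P\alpha^2$, the result is

$$\tfrac12(\kappa-P\alpha^2)\le\eta\kappa\le\kappa-P\alpha^2 . \tag{20}$$

### 3.2. The gap

If $y\ge1\ge w$, then $1\le(1+y)/(w+y)\le2/(1+w)$. Inserting this in Eq. (12), we obtain

$$\kappa_1\int_{\Omega\setminus B}w\,dm\le G\le2\kappa_1\int_{\Omega\setminus B}\frac{w}{1+w}\,dm . \tag{21}$$

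By Eq. (18), the integral on the left is at least $(1-\alpha)/\alpha$, and the integral on the right is at most $(1-\alpha)/\alpha$. Therefore

$$g\le G\le2g,\qquad g=\kappa_1\,\frac{1-\alpha}{\alpha}. \tag{22}$$

### 3.3. Inversion formula

Define $\lambda(z)\ge0$ by $\lambda(z)^2=1-4\kappa P/(\kappa+P+z)^2$. For $z\ge0$ this square is non-negative, increasing, and concave. Since $\lambda(G)=\Lambda$, Eq. (22) implies $\Lambda/\sqrt2\le\lambda(g)\le\Lambda$.

On the other hand, $\kappa_1=\kappa-P\alpha$ gives $\kappa+P+g=\kappa/\alpha+P\alpha$. Using $\kappa-P\alpha^2\ge\eta\kappa>0$, we find

$$\lambda(g)=\frac{\kappa-P\alpha^2}{\kappa+P\alpha^2},\qquad1+\frac1{\lambda(g)}=\frac{2\kappa}{\kappa-P\alpha^2}. \tag{23}$$

Equation (20) thus says that $1/\eta$ lies between $\frac12[1+1/\lambda(g)]$ and $1+1/\lambda(g)$. Together with the bounds on $\lambda(g)$, this eliminates $\alpha$.

A second estimate will be useful at high densities. By Eq. (6),

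$$\eta\kappa\ge\mathbb E\,\frac{y'}{(1+y)^2}=\int_{\Omega\setminus B}w\,\mathbb E\,\frac1{(1+w+y)^2}\,dm\ge\mathbb E\,\frac1{(1+y)^2}\int_{\Omega\setminus B}\frac{w\,dm}{(1+w)^2}. \tag{24}$$

The last expectation equals $\kappa(1-\eta)$. The last integral is at least $G/(4\kappa)$, by Eq. (21), $w\le1$, and $\kappa_1\le\kappa$. Hence $1/\eta\le1+4\kappa/G$, where the right side is read as infinite if $G=0$.

We have proved the following. *For every density, every weight, and every level $\kappa\in(P_0,1)$, we have $0<\Lambda<1$ and*

$$\frac12\Bigl(1+\frac1\Lambda\Bigr)\le\frac1\eta\le1+\min\Bigl(\frac{\sqrt2}\Lambda,\ \frac{4\kappa}G\Bigr). \tag{25}$$

*Consequently, for any two points with $k(x)\ge k(x')$,*

$$\frac12\int_{k(x')}^{k(x)}\Bigl(1+\frac1\Lambda\Bigr)\frac{d\kappa}\kappa\;\le\;\ln\frac{w(x)}{w(x')}\;\le\;\int_{k(x')}^{k(x)}\Bigl(1+\frac{\sqrt2}\Lambda\Bigr)\frac{d\kappa}\kappa . \tag{26}$$

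Equation (26) follows by integrating $d\ln\omega=d\kappa/(\eta\kappa)$. Its two sides are computed from the effective weight and the density alone, and they differ by at most a factor $2\sqrt2$.

### 3.4. Sharpness

Let $\Omega$ consist of two regions, each of measure $\epsilon$, on which $w=L$ and $w=1/L$, with $L>1$. Take $\omega=1$ and let $\epsilon\to0$.

Configurations with one object give $\kappa=1-\epsilon+O(\epsilon^2)$ and $\eta=2\epsilon L/(1+L)^2+O(\epsilon^2)$. In particular, $\kappa-P=O(\epsilon^2)$. Configurations with one object in each region give $G=\epsilon^2/(1+L^2)+O(\epsilon^3)$. By Eq. (14), $\Lambda\sim\epsilon/\sqrt{1+L^2}$, so that $\Lambda\to0$ and

$$\frac\Lambda\eta\to\frac{(1+L)^2}{2L\sqrt{1+L^2}} . \tag{27}$$

This limit tends to $\sqrt2$ as $L\to1$ and to $1/2$ as $L\to\infty$. Hence *both coefficients of $1/\Lambda$ in Eq. (25) are optimal*, even if the additive constants are changed.

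## 4. Attainable kernels

We now reverse the point of view. Fix $\Omega$, and let $k$ be any positive function on it with $\int k\,dm=1-P_0$. We ask whether $k$ is the mean share of some weight. The concentration of $k$ is measured by

$$I(a)=\max_{m(B)=a}\int_Bk\,dm=\int_0^ak^*(a')\,da' , \tag{28}$$

where $k^*$ is the decreasing rearrangement of $k$ with respect to $m$. As $m$ has no atoms, the maximum is attained on a set lying between $\{k>\kappa\}$ and $\{k\ge\kappa\}$ for a suitable $\kappa$. The condition we need is

$$I(a)<1-e^{-a}\qquad\text{for }0<a<M . \tag{29}$$

It is equivalent to the positivity of the gap (11) for all proper regions. [If $m(B)=\infty$, the gap equals $\int_{\Omega\setminus B}k\,dm$ and is automatically positive.] By Sect. 2, condition (29) is necessary.

### 4.1. Uniqueness

Suppose that the ratio of two weights $w$ and $\bar w$ is not constant. After rescaling $\bar w$, the region $B=\{w>\bar w\}$ is proper. Passing from $\bar w$ to $w$ raises the weights inside $B$ and raises none outside. The total share of $B$ therefore never decreases, and it increases strictly when both $B$ and $\Omega\setminus B$ are occupied. This event has positive probability, so the two mean shares have different integrals over $B$.

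### 4.2. Approximate solutions

Assume from now on that Eq. (29) holds. For $j\ge1$, divide $\Omega_j=\Omega\cap[-j,j)^2$ along the dyadic grid of side $2^{-j}$, and add $\Omega\setminus\Omega_j$ as one further cell. Discard the cells of measure zero and call the others $C_i$.

Choose a weight $w^0$ equal to $1$ on $\Omega_j$. For a non-empty configuration, let $\pi_i$ be the total share that $w^0$ gives to $C_i$. For a vector $u=(u_i)$ define

$$\Psi(u)=\mathbb E\ln\sum_i\pi_ie^{u_i}-\sum_iu_i\int_{C_i}k\,dm , \tag{30}$$

where the empty configuration contributes zero. This function is finite, smooth, and convex. It does not change when the same constant is added to all $u_i$.

Let $u$ be non-constant with $\min u_i=0$, and let $B_z$ be the union of the cells with $u_i>z$. As $s\to\infty$, the quantity $s^{-1}\ln\sum_i\pi_ie^{su_i}$ converges boundedly to the largest $u_i$ among the occupied cells. Thus

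$$\lim_{s\to\infty}\frac{\Psi(su)}s=\int_0^{\max u_i}G(B_z)\,dz>0 . \tag{31}$$

On the space of vectors modulo constants, $\Psi$ therefore tends to infinity along every ray from the origin. An unbounded closed convex set containing the origin contains such a ray. Hence $\{\Psi\le\Psi(0)\}$ is compact, and $\Psi$ has a minimum.

At the minimum, let $w_j$ be the weight equal to $e^{u_i}w^0$ on $C_i$, and let $k_j$ be its mean share. The equations $\partial\Psi/\partial u_i=0$ say that $\int_{C_i}k_j\,dm=\int_{C_i}k\,dm$. On each cell inside $\Omega_j$ the weight $w_j$ is constant, so $k_j$ is constant there and equals the cell average of $k$.

By martingale convergence, $k_j\to k$ in $L^1(m)$ on each fixed $\Omega_l$. For $j\ge l$ the two functions have the same integral outside $\Omega_l$, and this integral is small when $l$ is large. It follows that

$$\int_\Omega|k_j-k|\,dm\to0 . \tag{32}$$

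### 4.3. Passage to the limit

The weights $w_j$ could still develop unbounded contrasts. Equation (25) rules this out.

We claim that, on each compact subinterval of $(P_0,1)$, the functions $\Lambda_j$ belonging to $w_j$ have a common positive lower bound for all large $j$. Otherwise, along a subsequence, $\Lambda_j(\kappa_j)\to0$ with $\kappa_j\to\kappa\in(P_0,1)$. Put $B_j=\{k_j>\kappa_j\}$. By Eq. (15),

$$m(B_j)\to a=-\ln\kappa\in(0,M),\qquad\int_{B_j}k_j\,dm\to1-e^{-a}.$$

Equation (32) and the continuity of $I$ then give $I(a)\ge1-e^{-a}$, which contradicts Eq. (29).

Let $F_j$ be the function (8) for $w_j$, and put $H_j=\ln F_j^{-1}$, so that $\ln w_j=H_j(k_j)$. Rescale each $w_j$ so that $H_j$ vanishes at the midpoint of $(P_0,1)$. By Eq. (25) and the claim, the derivatives $H_j'=1/(\kappa\eta_j)$ are locally uniformly bounded. The Arzelà–Ascoli theorem and Eq. (32) provide a subsequence along which $H_j\to H$ locally uniformly and $k_j\to k$ almost everywhere.

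The values of $k$ lie almost everywhere in the domain $(P_0,1)$ of $H$. Indeed, suppose that $k\ge1$ on a set of small measure $c>0$. Then $I(c)\ge c>1-e^{-c}$. Suppose instead that $P_0>0$ and $k\le P_0$ on such a set. Then $I(M-c)\ge1-P_0(1+c)>1-e^{-(M-c)}$. Both cases violate Eq. (29).

Hence $w_j\to w=e^{H(k)}$ almost everywhere, with $0<w<\infty$. Almost surely this convergence holds at all objects, and Fatou's lemma gives $\liminf y_j\ge y=\sum_nw(x_n)$. A second application, to the bounded ratios in Eq. (8), gives for almost every $x$

$$k(x)=\lim_j\mathbb E\,\frac{w_j(x)}{w_j(x)+y_j}\le\mathbb E\,\frac{w(x)}{w(x)+y}. \tag{33}$$

Since $k>0$, the sum $y$ is not almost surely infinite, and so $w$ is a weight. The right side of Eq. (33) is its mean share. Both sides integrate to $1-P_0$, and they therefore agree almost everywhere.

In summary, *a positive function $k$ on $\Omega$ with $\int k\,dm=1-P_0$ is the mean share of a weight if and only if it satisfies Eq. (29). The weight is unique up to a constant factor and obeys Eq. (26).* Since $w=F^{-1}(k)$, the weight inherits the level sets and the smoothness of $k$. For constant $\rho$ and $M=\infty$, the criterion reduces to Eq. (4).

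## 5. Properties

### 5.1. The nearest-neighbour limit

If all the weight goes to the object of $\Omega$ closest to $\theta$, an object at $x$ has the mean share (cf. Lombardi 2002)

$$k_{\rm nn}(x)=\exp\bigl[-m\{x'\in\Omega:|x'-\theta|<|x-\theta|\}\bigr]. \tag{34}$$

Its rearrangement is $e^{-a}$, which gives equality in Eq. (29). Our criterion thus requires $k$ to be strictly less concentrated than $k_{\rm nn}$.

Although $k_{\rm nn}$ is not attainable, it can be approached. If $k$ is attainable and $0<\epsilon\le1$, then $(1-\epsilon)k_{\rm nn}+\epsilon k$ has positive gaps and is attainable as well. These mixtures converge to $k_{\rm nn}$ in $L^1(m)$ and $L^2(m)$ as $\epsilon\to0$.

### 5.2. Weight number

We define $\mathcal N_{\rm eff}^{-1}=\int_\Omega w_{\rm eff}^2\,\rho^{-1}d^2x$, which agrees with LS01 for constant density. Integrating $b\le1-e^{-a}$ over all levels and using the Cauchy–Schwarz inequality, we find

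$$\int k^2dm=\int_0^\infty b(\kappa)\,d\kappa\le\int_0^Mk^*(a)\,e^{-a}da\le\Bigl[\frac{1-P_0^2}2\int k^2dm\Bigr]^{1/2}. \tag{35}$$

Equality in the last step would force $k^*=e^{-a}$, which Eq. (29) excludes. By Eq. (10),

$$\mathcal N_{\rm eff}>2\,\frac{1-P_0}{1+P_0}. \tag{36}$$

The mixtures of Sect. 5.1 show that this bound is optimal for every $\Omega$ and $\rho$. For $P_0=0$ it replaces the bound $\mathcal N_{\rm eff}>1$ of LS01 by $\mathcal N_{\rm eff}>2$.

### 5.3. High and low densities

Let a constant density $\rho$ tend to infinity, with an attainable kernel $K=w_{\rm eff}$ held fixed. Consider a level $K=c>0$ for which $\{K>c\}$ is proper. Then $\kappa\le c/\rho$, while $G$ tends to $\int_{\{K\le c\}}K\,d^2x>0$. Equation (25) gives $1<1/\eta\le1+O(1/\rho)$, so that its two sides merge in this limit.

At low densities, LS01 found that the effective weight on a finite support tends to a top-hat, in our notation $\rho/M$. We can now give the exact worst-case deviation:

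$$\sup_w\int_\Omega\Bigl|w_{\rm eff}-\frac\rho M\Bigr|\,d^2x=2\max_{0\le a\le M}\Bigl[\frac{1-e^{-a}}{1-e^{-M}}-\frac aM\Bigr]. \tag{37}$$

Indeed, the integral equals $2\max_a[I(a)/(1-P_0)-a/M]$. Equation (29) gives the upper bound, and Sect. 5.1 shows that it is approached. For small $M$ the right side is $M/4+O(M^2)$.

## 6. Noise

Near the limit of attainability $\Lambda$ is small, and Eq. (26) forces the weight to be very steep. One might expect a large price in noise. We show that the price is at most a factor of two.

Let $w_A$ and $w_B$ be the weights used at two map points. They may have different shapes and supports, and we extend weights and shares by zero outside their supports. Put

$$V=\mathbb E\sum_np_{An}\,p_{Bn},\qquad J=\int k_Ak_B\,dm . \tag{38}$$

The covariance due to measurement errors is $T_\sigma=\sigma^2V/\Pr(y_A>0,\,y_B>0)$. As in LS02, we use a double Laplace transform. For $s,t\ge0$ let

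$$Y(s,t)=\mathbb E\,e^{-sy_A-ty_B},\qquad\gamma(s,t)=\int w_Aw_B\,e^{-sw_A-tw_B}\,dm . \tag{39}$$

By Eq. (6), $\gamma Y=\mathbb E\sum_nw_A(x_n)w_B(x_n)\,e^{-sy_A-ty_B}$. We integrate this over a quadrant and use $\sum_np_{An}p_{Bn}\le1$:

$$\int_{s'}^\infty\!\!\int_{t'}^\infty\gamma Y\,dt\,ds=\mathbb E\Bigl[e^{-s'y_A-t'y_B}\sum_np_{An}p_{Bn}\Bigr]\le Y(s',t'). \tag{40}$$

Next, Eq. (7) gives $Y(s,0)\,Y(0,t)=Y(s,t)\,e^{-\Delta(s,t)}$, where

$$\Delta(s,t)=\int(1-e^{-sw_A})(1-e^{-tw_B})\,dm=\int_0^s\!\!\int_0^t\gamma\,dt'\,ds'<\infty . \tag{41}$$

We have $k_A=\int_0^\infty w_Ae^{-sw_A}Y(s,0)\,ds$, and similarly for $k_B$. Together with Eq. (40) at $s'=t'=0$, this yields

$$V=\iint\gamma Y\,ds\,dt,\qquad J=\iint\gamma Y\,e^{-\Delta}\,ds\,dt , \tag{42}$$

with both integrals taken over the positive quadrant. Since $\Delta\ge0$, we recover the bound $J\le V$ of LS02.

For the opposite direction, note that $\Delta$ is non-decreasing in its second argument. Therefore

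$$1-e^{-\Delta(s,t)}=\int_0^s\!\!\int_0^t\gamma(s',t')\,e^{-\Delta(s',t)}\,dt'\,ds'\le\int_0^s\!\!\int_0^t\gamma(s',t')\,e^{-\Delta(s',t')}\,dt'\,ds' . \tag{43}$$

We multiply by $\gamma(s,t)Y(s,t)$, integrate over $s$ and $t$, and exchange the order of integration, all terms being non-negative. By Eq. (40),

$$V-J\le\iint\gamma(s',t')\,e^{-\Delta(s',t')}\,Y(s',t')\,ds'\,dt'=J . \tag{44}$$

Thus, *for any density and any two weights,*

$$J\le V\le2J . \tag{45}$$

For constant density and supports of infinite area this is Eq. (5).

Both constants are optimal, already for $w_A=w_B$. For a top-hat containing $N$ objects, $V=\mathbb E[1_{N>0}/N]$ and $J=(1-P_0)^2/M$, so that $V/J\to1$ as $M\to\infty$. For a Gaussian weight whose width tends to zero at constant density, the share of the nearest object tends to one almost surely. Then $V\to1$, while $J<1/2$ by Eq. (36).

Equation (45) also compares the weighted mean with all its linear competitors. Consider an estimator $\sum_nq_n\hat f_n$ whose coefficients are arbitrary real functions of the positions. Suppose that it has the same mean as ours, so that $\mathbb E\sum_nq_nf(x_n)=\int fk\,dm$ for all bounded $f$. Taking $f=k$ and $w_A=w_B=w$, the Cauchy–Schwarz inequality gives $J^2\le J\,\mathbb E\sum_nq_n^2$. Hence $V\le2J\le2\,\mathbb E\sum_nq_n^2$: *no linear estimator with the same kernel has less than half the measurement variance of Eq. (1).*

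Finally, the noise due to the random positions obeys a similar bound. The Poincaré inequality (Last & Penrose 2017, Chap. 18) states that ${\rm Var}\,Z\le\int\mathbb E(D_xZ)^2dm$ for any square-integrable function $Z$ of a Poisson process. Here $D_xZ$ is the change in $Z$ when an object is added at $x$. For $Z=\sum_np_n[f(x_n)-\langle\tilde f\rangle]$ we have $\mathbb EZ=0$ and

$$|D_xZ|=\frac{w(x)}{w(x)+y}\,\bigl|f(x)-\langle\tilde f\rangle-Z\bigr|\le\frac{w(x)}{w(x)+y}\,\delta,\qquad\delta=\sup f-\inf f .$$

By Eq. (6), $\mathbb EZ^2\le\delta^2V$. The total variance of the map is $(\sigma^2V+\mathbb EZ^2)/(1-P_0)$, and so

$$\frac{(1-P_0)\,\sigma^2}{\mathcal N_{\rm eff}}\le\langle\tilde f^2\rangle-\langle\tilde f\rangle^2\le\frac{2(1-P_0)(\sigma^2+\delta^2)}{\mathcal N_{\rm eff}} . \tag{46}$$

## 7. Examples

We take the three functions that LS01 used as weights and ask instead when they can be obtained as effective weights.

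### 7.1. Top-hat

At constant density a top-hat reproduces itself. Suppose instead that the aperture straddles two parts of a survey of different depth. Each part covers half of the area and has constant density, with expected counts $M_1<M_2$.

A flat kernel requires $k=(1-P_0)/(2M_i)$ in the $i$-th part. The function $I$ is then piecewise linear, with a single corner at $a=M_1$. Since $1-e^{-a}$ is strictly concave, it suffices to test Eq. (29) there. The flat kernel is attainable exactly when

$$1-e^{-M_1-M_2}<2\,(1-e^{-M_1}). \tag{47}$$

In particular, any contrast in depth can be compensated once $M_1\ge\ln2$.

### 7.2. Gaussian

Let $\rho$ be constant and $K=(2\pi\ell^2)^{-1}\exp(-r^2/2\ell^2)$, with $r=|x-\theta|$. Put $a=\pi\rho r^2$ and $\nu=1/(2\pi\rho\ell^2)$. Then $k=\nu e^{-\nu a}$ and $I(a)=1-e^{-\nu a}$. A Gaussian is therefore attainable exactly when $\nu<1$, that is, when

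$$\mathcal N_{\rm eff}=4\pi\rho\ell^2>2 . \tag{48}$$

LS01 found that a Gaussian weight is broadened appreciably when its weight number is below about $10$. This broadening can be undone completely for all weight numbers above $2$.

The integrals in Eq. (26) are elementary here. We have $\Lambda(a)^2=1-4\nu(1+\nu)^{-2}e^{-(1-\nu)a}$, and the required weight satisfies

$$\frac{\nu a+X}2\le\ln\frac{w(0)}{w(r)}\le\nu a+\sqrt2\,X,\qquad X=\frac{2\nu}{1-\nu}\bigl[{\rm artanh}\,\Lambda(a)-{\rm artanh}\,\Lambda(0)\bigr]. \tag{49}$$

As $\nu\to1$ at fixed $a>0$, we find $X\sim2r\sqrt{\pi\rho/(1-\nu)}$. Near the threshold, the weight that produces a Gaussian thus lies between two *exponentials* in $r$, whose scale lengths vanish like $(\mathcal N_{\rm eff}-2)^{1/2}$. Nevertheless, by Eq. (45), the covariance $T_\sigma$ at separation $d$ stays between $\sigma^2\mathcal N_{\rm eff}^{-1}e^{-d^2/4\ell^2}$ and twice this value.

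### 7.3. Parabolic kernel

A parabolic kernel is never attainable, because $k$ must exceed $P_0$ up to the edge of the support. We therefore add a pedestal. On the unit disc, at constant density, take

$$K=\frac{2(1-\epsilon)(1-r^2)+\epsilon}{\pi},\qquad0\le\epsilon\le1,\qquad M=\pi\rho . \tag{50}$$

Here $k^*$ is linear in $a$. The function $D(a)=1-e^{-a}-I(a)$ thus has a strictly convex derivative, and it vanishes at $0$ and $M$.

If $D'(M)>0$, then $D$ is negative just below $M$. If $D'(M)\le0$, then $D'$ is first positive and then negative, so that $D>0$ on $(0,M)$. Since $D'(M)=P_0-(1-P_0)\epsilon/M$, the kernel is attainable exactly when

$$\epsilon\ge\frac{M}{e^M-1}. \tag{51}$$

With ten objects per aperture, a pedestal $\epsilon=5\times10^{-4}$ is enough.

## 8. Conclusions

We have considered the weighted mean (1) for Poisson-distributed objects, with no regularity assumption on the weight and no expansion in the density. Our findings are the following.

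1. The logarithmic slope relating $w$ to its mean share is determined by the effective weight to within a factor $2\sqrt2$. The coefficients $1/2$ and $\sqrt2$ in Eq. (25) are optimal.
2. The effective weights are exactly the kernels that are strictly less concentrated than the nearest-neighbour kernel. Each comes from one weight, up to a constant factor, and Eq. (26) bounds that weight from both sides.
3. The optimal lower bound on $\mathcal N_{\rm eff}$ is $2(1-P_0)/(1+P_0)$.
4. The covariance due to measurement errors is at most twice the lower bound of LS02, at every separation, and the factor two is optimal.
5. Every attainable kernel can be realized exactly with at most twice the measurement variance of any linear estimator with that kernel.
6. At constant density, a Gaussian kernel is attainable if and only if its weight number exceeds two.

The proofs of Eqs. (25) and (45) use the independence of the positions, and we make no claim about clustered objects.

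## Appendix A: Other interpolation schemes

Many interpolators give the objects shares $q_n\ge0$ that depend on the whole configuration and add up to one whenever $\Omega$ is occupied. Adaptive apertures are an example. Such a scheme has a mean share $k$, defined by

$$\int_Bk\,dm=\mathbb E\sum_{x_n\in B}q_n\le1-e^{-m(B)} . \tag{A.1}$$

The inequality holds because the sum is at most one and vanishes when $B$ is empty. Mixing $k$ with an attainable mean share, as in Sect. 5.1, makes the inequality strict for all proper regions. By Sect. 4, the kernel of *any* such scheme is therefore an $L^1$ limit of effective weights.

Often the match is exact. Consider the plain average of the $j$ nearest objects in the plane, at constant density. Let $N_a$ be a Poisson variable of mean $a=\pi\rho r^2$. Then $k=\Pr(N_a<j)/j$ is positive and decreasing, and

$$I(a)=\frac{\mathbb E\min(N_a,j)}j<\Pr(N_a\ge1)\qquad\text{for }j\ge2,\ a>0 . \tag{A.2}$$

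Hence, for each $j\ge2$, there is a fixed weight function for which Eq. (1) has the same mean map as this adaptive scheme, for every bounded field $f$.
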